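# Geometric Penalty Growth Accelerates Preconditioned ADMM toward Feasibility: The Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned ADMM of Liang and Bai is analyzed with a constant penalty, but tested with a penalty that is multiplied by a factor $\tau>1$ at every step. We study the latter method, with exactly solved subproblems. If the constraints have a weighted least-squares solution, the primal iterates converge to one, although the limit need not minimize the objective. Under an error bound with constant $\kappa$, the convergence is linear. Suppose also that the constraints are consistent or the constraint sets are polyhedral, that $\kappa\ge3$, and that $\tau\ge1+3\kappa^{-2}$. Then the exact worst-case rate is the largest modulus of a root of $(1+\kappa^{-2})z^2-(1+\tau^{-1})z+\tau^{-1}$. The best $\tau$ gives the rate $1-(1+\kappa^2)^{-1/2}$, so about $\kappa\log(1/\varepsilon)$ iterations suffice, whereas a constant penalty can need about $2\kappa^2\log(1/\varepsilon)$. As $\kappa\to\infty$, no prescribed nondecreasing penalty sequence improves the leading constant.

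## 1. Introduction

We write $|\cdot|$ for the Euclidean norm and $s\cdot s'$ for the Euclidean inner product. For $\sigma_1,\sigma_2>0$ with $\sigma_1\sigma_2>1$, the matrix

$$Q=\begin{bmatrix}\sigma_1I&I\\ I&\sigma_2I\end{bmatrix}$$

is positive definite. On $\mathbb R^{2n}$ we use $\langle x,x'\rangle=x^TQx'$ and the induced norm $\|\cdot\|$. Distances and projections refer to this norm, and $C$ denotes constants independent of the iteration index. Consider

$$\min\{f(x)\mid A_1x=b_1,\ A_2x=b_2,\ x\in\mathcal X\cap\mathcal Y\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $\mathcal X,\mathcal Y$ are nonempty closed convex sets. We allow (1) to be infeasible.

Liang and Bai [1] duplicate the variable, so that from now on $x=(x_1,x_2)\in\mathcal C:=\mathcal X\times\mathcal Y$. Given symmetric positive-definite preconditioners $P_1,P_2$, put

$$r(x)=\big(P_1^{1/2}(A_1x_1-b_1),\ P_2^{1/2}(A_2x_2-b_2),\ x_1-x_2\big),$$

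$$\mathcal L_\beta(x_1,x_2,\lambda)=f(x_1)+f(x_2)-\sum_{i=1}^2\lambda_i\cdot(A_ix_i-b_i)-\lambda_3\cdot(x_1-x_2)+\frac\beta2|r(x)|^2 .$$

With penalties $\beta_k$, their preconditioned ADMM (P-ADMM) is

$$\begin{aligned}
x_1^{k}&=\arg\min_{x_1\in\mathcal X}\ \mathcal L_{\beta_k}(x_1,x_2^{k-1},\lambda^{k-1})+\tfrac{\sigma_1\beta_k}{2}|x_1-x_1^{k-1}|^2,\\
x_2^{k}&=\arg\min_{x_2\in\mathcal Y}\ \mathcal L_{\beta_k}(x_1^{k-1},x_2,\lambda^{k-1})+\tfrac{\sigma_2\beta_k}{2}|x_2-x_2^{k-1}|^2,\\
\lambda_i^{k}&=\lambda_i^{k-1}-\beta_kP_i(A_ix_i^{k}-b_i)\quad(i=1,2),\\
\lambda_3^{k}&=\lambda_3^{k-1}-\beta_k(x_1^{k}-x_2^{k}).
\end{aligned}\tag{2}$$

The theory in [1] treats a constant penalty and a solvable problem. Remark 8 of that paper also permits $\beta_k=\beta_0\tau^k$, and the experiments, which use a linearized version of (2), take $\tau=5$. Moreover, the first test problem is infeasible with probability one, yet the reported iterates settle at a geometric rate. This raises two questions. *What does (2) compute when the penalty grows geometrically, and which growth factor is fastest?*

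Throughout, we assume that the least-squares set

$$\mathcal S=\arg\min_{x\in\mathcal C}|r(x)|^2$$

is nonempty. The residual takes a single value $r^*$ on $\mathcal S$, and the constraints are *consistent* when $r^*=0$. Our rates use the error bound

$$\operatorname{dist}^2(x,\mathcal S)\le\kappa^2\big(|r(x)|^2-|r^*|^2\big),\qquad x\in\mathcal C,\tag{3}$$

which is needed only near the limit of the iterates. If $\mathcal X,\mathcal Y$ are polyhedral, then $\mathcal S\neq\emptyset$, and (3) holds for some $\kappa$ by Hoffman's bound [2]. It also holds on bounded sets if (1) has a feasible point in $\operatorname{ri}\mathcal X\cap\operatorname{ri}\mathcal Y$ [3].

Lin, Liu and Li [4] studied unbounded nondecreasing penalties in a closely related parallel method. For objectives with bounded subgradients, they showed that $\sum1/\beta_k=\infty$ characterizes convergence to a minimizer, so geometric growth cannot be expected to minimize $f$. Malitsky [5] rewrote the constant-step primal-dual method in terms of averaged iterates. He related it to accelerated gradient methods and obtained sublinear rates, also for inconsistent systems. Our Lemma 3 is his change of variables with geometric weights.

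Accelerated linear rates under error bounds are known for restarted methods [6, 7] and for methods with an explicit momentum term [8]. The exponents proved in [6, 8] are smaller than those available for quadratics. Sharp accelerated rates for projection methods are known for subspaces and smooth manifolds, and for convex sets when an identification property holds [9]. Step-size schedules for a primal-dual method for linear programming are studied in [10]. We know of no exact accelerated rate for an ADMM on general convex sets under an error bound alone.

This paper makes two contributions. First, we show that geometric growth turns (2) into an accelerated least-squares method, without restarts or extrapolation and at its own last iterate. Second, for consistent or polyhedral constraints, $\kappa\ge3$ and $\tau\ge1+3\kappa^{-2}$, we find its exact worst-case rate. In this range, corners, curvature, nonunique solutions and the objective never make the rate worse than it is for a linear system. Section 2 proves the upper bounds, Section 3 gives examples and lower bounds, and Section 4 concludes.

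## 2. Convergence Analysis

In this section $\beta_k=\beta_0\tau^k$ with $\beta_0>0$ and $\tau>1$. Set

$$\theta=1/\tau,\qquad \alpha=1-\theta,\qquad \mu=\kappa^{-2}.$$

Let $K$ be the linear part of $r$, let $F(x)=f(x_1)+f(x_2)$, and let $\Pi$ be the projection onto $\mathcal S$. The optimality condition defining $\mathcal S$ is

$$\psi(x):=r^*\cdot(r(x)-r^*)\ge0\qquad(x\in\mathcal C).\tag{4}$$

We begin with the variational inequality of [1, Lemma 3], in rescaled variables.

**Lemma 1.** *Put $y^k=-(P_1^{-1/2}\lambda_1^k,P_2^{-1/2}\lambda_2^k,\lambda_3^k)$. Then $y^k=y^{k-1}+\beta_kr(x^k)$, and some $g^k\in\partial F(x^k)$ satisfies*

$$g^k\cdot(x^k-z)+y^k\cdot K(x^k-z)+\beta_k\langle x^k-x^{k-1},x^k-z\rangle\le0\qquad(z\in\mathcal C).\tag{5}$$

*Proof.* The first identity restates the multiplier updates. After these updates are substituted, the gradients at $x^k$ of the smooth parts of the two subproblems are the two blocks of $K^Ty^k+\beta_kQ(x^k-x^{k-1})$. Their optimality conditions add up to (5). □

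**Theorem 2.** *For every $\tau>1$ and every starting point, $x^k$ converges to some $x^\infty\in\mathcal S$. Moreover, $u^k:=y^k/\beta_k-r^*/\alpha\to0$.*

*Proof.* Lemma 1 gives

$$u^k=\theta u^{k-1}+r(x^k)-r^*.\tag{6}$$

Fix $p\in\mathcal S$. By monotonicity of $\partial F$, we have $g^k\cdot(x^k-p)\ge-L\|x^k-p\|$, where $L$ is determined by one subgradient at $p$. Taking $z=p$ in (5) and using (4) and (6), we get

$$\langle x^k-x^{k-1},x^k-p\rangle+u^k\cdot(u^k-\theta u^{k-1})\le L\|x^k-p\|/\beta_k .$$

Put $U_k=(\|x^k-p\|^2+|u^k|^2)^{1/2}$. The Cauchy–Schwarz inequality yields

$$U_k\le\big(U_{k-1}^2-(1-\theta^2)|u^{k-1}|^2\big)^{1/2}+L/\beta_k.\tag{7}$$

Since $\sum1/\beta_k<\infty$, the sequence $U_k$ converges. Squaring and summing (7) shows that $\sum|u^k|^2<\infty$. Hence $r(x^k)\to r^*$ by (6), and the bounded sequence $x^k$ has a cluster point in $\mathcal S$. With this point as $p$, the limit of $U_k$ is zero. □

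The next lemma shows that $\theta$ acts as a momentum coefficient. Choose $q^0\in\mathcal S$ and define

$$q^k=\theta q^{k-1}+\alpha x^k,\qquad v^k=q^k-q^{k-1},\qquad \delta_k=\operatorname{dist}(q^k,\mathcal S).$$

The first relation at $k=0$ defines $q^{-1}$. We have $q^k\in\mathcal C$ for $k\ge0$ and $q^k\to x^\infty$. Also

$$x^k=q^k+\frac{v^k}{\tau-1},\qquad x^k-x^\infty=\frac{v^k}{\tau-1}-\sum_{j>k}v^j.\tag{8}$$

These averages appear only in the analysis. Call $t$ *admissible at step $k$* if it is a nonnegative combination of vectors $x^k-z$ with $z\in\mathcal C$.

**Lemma 3.** *There is $M\ge0$ such that, for all $k\ge1$ and all $t$ admissible at step $k$,*

$$\langle v^k-\theta v^{k-1},t\rangle+r(q^k)\cdot Kt\le M\theta^k\|t\|.\tag{9}$$

*If $f$ is constant, $\lambda^0=0$ and $r^*=0$, one can take $M=0$.*

*Proof.* The sequences $r(q^k)$ and $\alpha y^k/\beta_k$ both satisfy $s^k=\theta s^{k-1}+\alpha r(x^k)$. Therefore

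$$\alpha y^k/\beta_k=r(q^k)+\theta^k(\alpha y^0/\beta_0-r^*).$$

Moreover, $\alpha(x^k-x^{k-1})=v^k-\theta v^{k-1}$, and $g^k$ is bounded by Theorem 2. Now multiply (5) by $\alpha/\beta_k$. □

We first give a linear rate that requires neither consistency nor polyhedrality.

**Theorem 4.** *If (3) holds near $x^\infty$, then $\|x^k-x^\infty\|=O(\varrho^k)$, where*

$$\varrho^2=1-\frac{\alpha}{2(1+\alpha^2\kappa^2)}.$$

*In particular, for $\kappa>1$, the choice $\tau=\kappa/(\kappa-1)$ gives $\varrho^2=1-1/(4\kappa)$.*

*Proof.* Let $k$ be large, and put $\Phi_k=|r(q^k)|^2-|r^*|^2$, $p=\Pi q^{k-1}$ and $d=q^{k-1}-p$. The vector

$$t=v^k+\tfrac\alpha2d=\alpha\big(x^k-\tfrac12(q^{k-1}+p)\big)$$

is admissible. Since $q^k-t=(1-\frac\alpha2)q^{k-1}+\frac\alpha2p$, convexity of $|r|^2$ gives

$$2r(q^k)\cdot Kt\ge\Phi_k-(1-\tfrac\alpha2)\Phi_{k-1}.$$

From $\|q^k-p\|\ge\delta_k$ and $\|q^{k-2}-p\|\ge\delta_{k-2}$ we get

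$$2\langle v^k,d\rangle\ge\delta_k^2-\delta_{k-1}^2-\|v^k\|^2,\qquad-2\langle v^{k-1},d\rangle\ge\delta_{k-2}^2-\delta_{k-1}^2-\|v^{k-1}\|^2 .$$

Also $2\langle v^k-\theta v^{k-1},v^k\rangle\ge(2-\theta)\|v^k\|^2-\theta\|v^{k-1}\|^2$. Define

$$H_k=(1+\tfrac\alpha2)\|v^k\|^2+\tfrac\alpha2(\delta_k^2-\theta\delta_{k-1}^2)+\Phi_k .$$

Inserting these estimates into (9) gives

$$H_k\le H_{k-1}-\tfrac\alpha2\big(2\|v^{k-1}\|^2+\Phi_{k-1}\big)+2M\theta^k\|t\|.$$

Since $|\delta_k-\delta_{k-1}|\le\|v^k\|$,

$$-\tfrac\theta\alpha\|v^k\|^2\le\delta_k^2-\theta\delta_{k-1}^2\le\alpha\delta_k^2+2\delta_k\|v^k\|.$$

Together with (3), this implies

$$\tfrac12\|v^k\|^2+\Phi_k\le H_k\le2\|v^k\|^2+(1+\alpha^2\kappa^2)\Phi_k.$$

Thus $H_k\le\varrho^2H_{k-1}+C\theta^k(H_k^{1/2}+H_{k-1}^{1/2})$. It follows that $\varrho^{-k}H_k^{1/2}$ increases by at most $C(\theta/\varrho)^k$ at step $k$. As $\theta<\varrho$, this sequence is bounded. Hence $\|v^k\|=O(\varrho^k)$, and (8) completes the proof. □

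We turn to the exact rate. Let $\rho=\rho(\tau,\kappa)$ be the largest modulus of a root of

$$\chi(z)=(1+\mu)z^2-(1+\theta)z+\theta.$$

This is the classical characteristic polynomial of an inertial proximal step on a scalar quadratic. With $\tau_*=(\sqrt{1+\mu}+\sqrt\mu)^2$,

$$\rho=\begin{cases}[\tau(1+\mu)]^{-1/2},&\tau\le\tau_*,\\[4pt] \dfrac{1+\theta+\sqrt{(1-\theta)^2-4\theta\mu}}{2(1+\mu)},&\tau\ge\tau_*.\end{cases}\tag{10}$$

Real roots satisfy $(1-z)(z-\theta)=\mu z^2$, so they lie in $(\theta,1)$. Thus $\theta<\rho<1$ whenever $\tau>1+\mu$.

The following lemma is the main step. The usual energy argument leaves a quadratic form in a difference of iterates, and (3) does not control its sign. For $\tau\le2$ we remove this term by testing (9) with a second-order backward difference. Identity (15) below is a weighted form of Dahlquist's G-stability identity for that difference [11]. The use of test vectors built from past iterates is in the spirit of [12].

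**Lemma 5.** *Let $r^*=0$, $\kappa\ge3$ and $\tau\ge1+3\mu$, and let (3) hold near $x^\infty$. There are a positive-semidefinite quadratic form $J$ and constants $c_0>0$, $c_1,c_2\ge0$ such that*

$$\mathcal E_k=J\big(r(q^k),r(q^{k-1})\big)+c_0\|v^k\|^2+c_1\delta_k^2-c_2\delta_{k-1}^2$$

*satisfies, for all large $k$,*

$$\mathcal E_k\le\rho^2\mathcal E_{k-1}+CM\theta^k\big(\|v^k\|+\|v^{k-1}\|+\delta_{k-1}\big),\tag{11}$$

$$\mathcal E_k\ge(\delta_k-\rho\delta_{k-1})^2.\tag{12}$$

*Proof.* Fix $k$, and put $p=\Pi q^{k-1}$ and $e_j=q^{k-j}-p$ for $j=0,1,2$. Then $Ke_j=r(q^{k-j})$. Define

$$B(e,e')=Ke\cdot Ke'-\mu\langle e,e'\rangle,\qquad h=(1+\mu)e_0-(1+\theta)e_1+\theta e_2,$$

and write $B(e)=B(e,e)$. We always have $B(e)\ge-\mu\|e\|^2$, and (3) gives $B(e_1)\ge0$. Inequality (9) becomes

$$\langle h,t\rangle+B(e_0,t)\le M\theta^k\|t\|.\tag{13}$$

When the roots of $\chi$ are real, denote them by $\rho$ and $\gamma\rho$, where $0<\gamma\le1$. In that case

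$$h=(1+\mu)(w-\gamma w'),\qquad w=e_0-\rho e_1,\qquad w'=\rho(e_1-\rho e_2).$$

We shall find an admissible linear combination $t$ of $e_0,e_1,e_2$ and a form

$$E(e,e')=J(Ke,Ke')+c_0\|e-e'\|^2+c_1\|e\|^2-c_2\|e'\|^2$$

such that

$$E(e_0,e_1)\le\rho^2E(e_1,e_2)+2M\theta^k\|t\|.\tag{14}$$

This suffices for (11). Indeed, $\|e_0\|\ge\delta_k$, $\|e_1\|=\delta_{k-1}$ and $\|e_2\|\ge\delta_{k-2}$. Since $c_1,c_2\ge0$, we get $\mathcal E_k\le E(e_0,e_1)$ and $E(e_1,e_2)\le\mathcal E_{k-1}$. Finally, $e_0=e_1+v^k$ and $e_2=e_1-v^{k-1}$, which bounds $\|t\|$.

*Case 1: $\tau>2$.* Since $\mu\le1/9$, we have $\chi(\sqrt\theta)=\theta(2+\mu-\tau^{1/2}-\tau^{-1/2})<0$. Hence the roots are real, $\rho^2>\theta$, and $(1+\mu)\gamma=\theta/\rho^2<1$. Take

$$t=w=(\rho-\theta)(x^k-q^{k-1})+(1-\rho)(x^k-p),$$

which is admissible. Then

$$2\langle h,w\rangle\ge(1+\mu)\big[(2-\gamma)\|w\|^2-\gamma\|w'\|^2\big],$$

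$$2B(e_0,w)=B(e_0)-\rho^2B(e_1)+B(w)\ge B(e_0)-\rho^2B(e_1)-\mu\|w\|^2.$$

Because $(1+\mu)(2-\gamma)-\mu\ge1+\mu$, inequality (13) implies (14) with

$$E(e,e')=(1+\mu)\|e-\rho e'\|^2+B(e).$$

This has the required form, with $J(s,s')=|s|^2$ and

$$c_0=(1+\mu)\rho,\qquad c_1=(1+\mu)(1-\rho)-\mu,\qquad c_2=(1+\mu)\rho(1-\rho).$$

Here $c_1\ge0$ because $\mu=\chi(1)=(1+\mu)(1-\rho)(1-\gamma\rho)$. The bounds $|r(q^k)|^2\ge\mu\delta_k^2$ and $\|v^k\|\ge|\delta_k-\delta_{k-1}|$ give $\mathcal E_k\ge(1+\mu)(\delta_k-\rho\delta_{k-1})^2$, which proves (12).

*Case 2: $\tau\le2$.* Let $a\in(0,\rho]$ be the real part of a root of largest modulus. For real roots $a=\rho$. For nonreal roots,

$$2a=\frac{1+\theta}{1+\mu},\qquad\rho^2=\frac\theta{1+\mu}.$$

Put $t=3e_0-4ae_1+\rho^2e_2$ and $\phi=e_0-2ae_1+\rho^2e_2$.

*Admissibility.* Eliminating $q^k$ and $q^{k-2}$ gives

$$t=\frac{\alpha\rho^2}{\theta}(x^k-x^{k-1})+\Big(4a-3\theta-\frac{\rho^2}\theta\Big)(x^k-q^{k-1})+(3-4a+\rho^2)(x^k-p).$$

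The last coefficient is at least $(1-\rho)(3-\rho)>0$. The middle one equals $[1-\theta(1+3\mu)]/(1+\mu)$ for nonreal roots and $(\rho-\theta)(3\theta-\rho)/\theta$ for real roots. Both expressions are nonnegative, so $t$ is admissible.

*Proof of (14).* Let $I(e,e')=\|e\|^2-2a\langle e,e'\rangle+\rho^2\|e'\|^2$. We claim that

$$2\langle h,t\rangle\ge(1+\mu)\big[2I(e_0,e_1)-2\rho^2I(e_1,e_2)+\|\phi\|^2\big].$$

For nonreal roots, this follows from $h=(1+\mu)\phi$, from $t=2\phi+(e_0-\rho^2e_2)$, and from

$$\langle\phi,e_0-\rho^2e_2\rangle=I(e_0,e_1)-\rho^2I(e_1,e_2).$$

For real roots, we have $t=3w-w'$, $\phi=w-w'$, $I(e_0,e_1)=\|w\|^2$ and $\rho^2I(e_1,e_2)=\|w'\|^2$. The claim then follows from

$$2\langle w-\gamma w',3w-w'\rangle=(1+3\gamma)\|\phi\|^2+(5-3\gamma)\|w\|^2-(1+\gamma)\|w'\|^2.$$

Next let $G(e,e')=5B(e)-4aB(e,e')+\rho^2B(e')$. Direct expansion gives

$$2B(e_0,t)=G(e_0,e_1)-\rho^2G(e_1,e_2)+B(\phi)+4(\rho^2-a^2)B(e_1).\tag{15}$$

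The last term is nonnegative, and $(1+\mu)\|\phi\|^2+B(\phi)\ge0$. Hence (13) implies (14) with $E=2(1+\mu)I+G$. This has the required form, with

$$J(s,s')=5|s|^2-4a\,s\cdot s'+\rho^2|s'|^2,$$

$$c_0=2a,\qquad c_1=2-3\mu-2a,\qquad c_2=2a-(2+\mu)\rho^2.$$

*Signs of the coefficients.* For nonreal roots,

$$(1+\mu)c_1=1-\theta-\mu-3\mu^2,\qquad(1+\mu)c_2=1-\theta(1+\mu).$$

Both are nonnegative, since $1-\theta\ge3\mu/(1+3\mu)\ge9\mu/4$. For real roots,

$$1-\rho=\frac{\mu\rho^2}{\rho-\theta}\ge4\theta\mu\ge2\mu,$$

so $c_1=2(1-\rho)-3\mu\ge0$ and $c_2=\rho[2(1-\rho)-\mu\rho]\ge0$.

*Proof of (12).* Put $c=a/\rho\le1$. Then

$$J(s,s')=(5-4c^2)|s|^2+|2cs-\rho s'|^2\ge0.$$

For both kinds of roots $2a\theta\ge\rho^2$, that is, $2c\theta\ge\rho$. Therefore

$$\hat q=\frac{2cq^k-\rho q^{k-1}}{2c-\rho}=\frac{2c\alpha x^k+(2c\theta-\rho)q^{k-1}}{2c-\rho}$$

lies in $\mathcal C$, and it is near $x^\infty$. Write $\delta=\delta_k$ and $\delta'=\delta_{k-1}$. Convexity of the distance gives $(2c-\rho)\operatorname{dist}(\hat q,\mathcal S)\ge2c\delta-\rho\delta'$. Applying (3) at $q^k$ and at $\hat q$, we obtain

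$$J\big(r(q^k),r(q^{k-1})\big)\ge\mu\big[J(\delta,\delta')-(\rho\delta'-2c\delta)_+^2\big],$$

where $J$, and $I$ below, are evaluated on scalars in the obvious way. Since $\|v^k\|\ge|\delta-\delta'|$, it follows that

$$\mathcal E_k\ge2(1+\mu)I(\delta,\delta')-\mu(\rho\delta'-2c\delta)_+^2.$$

Finally, $I(\delta,\delta')=(\rho\delta'-c\delta)^2+(1-c^2)\delta^2$ is at least $(\rho\delta'-2c\delta)_+^2$. It is also at least $(\delta-\rho\delta')^2$, because $a\le\rho$. This proves (12). □

**Theorem 6.** *Let (3) hold near $x^\infty$ with $\kappa\ge3$, and let $\tau\ge1+3\kappa^{-2}$. If the constraints are consistent, or if $\mathcal X$ and $\mathcal Y$ are polyhedral, then*

$$\|x^k-x^\infty\|=O\big(k\,\rho(\tau,\kappa)^k\big).$$

*Proof.* First let $r^*=0$, and let Lemma 5 apply for $k\ge k_0$. Put

$$m_k=1+\max_{k_0\le j\le k}\rho^{-j}\mathcal E_j^{1/2}.$$

By (12), $\delta_k\le\rho\delta_{k-1}+\mathcal E_k^{1/2}$, so $\delta_k\le Ck\rho^km_k$. The same bound holds for $\|v^k\|$, because $c_0\|v^k\|^2\le\mathcal E_k+c_2\delta_{k-1}^2$. Dividing (11) by $\rho^{2k}$ and summing gives

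$$(m_k-1)^2\le C+Cm_k\sum_{j\ge1}j(\theta/\rho)^j.$$

The series converges, so $m_k$ is bounded. Hence $\|v^k\|=O(k\rho^k)$, and (8) gives the result.

Now let $\mathcal C$ be polyhedral, and put $\mathcal C_0=\{x\in\mathcal C:\psi(x)=0\}\supset\mathcal S$. By Hoffman's bound, $\operatorname{dist}(x,\mathcal C_0)\le C\psi(x)$ on $\mathcal C$. In (5), let $z$ be the projection of $x^k$ onto $\mathcal C_0$. Dividing by $\beta_k$ and using Theorem 2, we find

$$\psi(x^k)/\alpha\le C\big(\beta_k^{-1}+|u^k|+\|x^k-x^{k-1}\|\big)\|x^k-z\|=o(1)\,\psi(x^k).$$

Thus $x^k\in\mathcal C_0$ for all large $k$.

For such $k$ and all $z\in\mathcal C_0$, we have $r^*\cdot K(x^k-z)=0$. By (6), the relations of Lemma 1 therefore hold with $\mathcal C$, $r$ and $y^k$ replaced by $\mathcal C_0$, $r-r^*$ and $\beta_ku^k$. These data are consistent and have the same set $\mathcal S$. They satisfy (3) with the same $\kappa$, since $|r|^2-|r^*|^2=|r-r^*|^2$ on $\mathcal C_0$. The proof for $r^*=0$ used the algorithm only through Lemma 1, so it applies after a shift of the index. □

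For pure feasibility problems the estimate is explicit from the first step.

**Corollary 7.** *Let $f$ be constant, $r^*=0$, $\lambda^0=0$ and $x^0\in\mathcal C$, and put $D=\operatorname{dist}(x^0,\mathcal S)$. Suppose that (3) holds with $\kappa\ge3$ for all $x\in\mathcal C$ with $\|x-\Pi x^0\|\le D$. If $1+3\kappa^{-2}\le\tau\le2$, then*

$$\operatorname{dist}(x^k,\mathcal S)\le3k\rho^k\big(2D^2+|r(x^0)|^2\big)^{1/2}\qquad(k\ge1).$$

*Proof.* Take $q^0=\Pi x^0$, and let $R$ denote the square root above. By (7) with $L=0$, all $x^k$ lie in the stated ball, and so do the points $q^k$ and $\hat q$. Case 2 of Lemma 5 therefore applies for every $k\ge1$, with $M=0$.

We have $\delta_0=0$, $\|v^0\|=(\tau-1)D$ and $r(q^{-1})=-(\tau-1)r(x^0)$. Hence $\mathcal E_k\le\rho^{2k}(\tau-1)^2R^2$, and (12) gives $\delta_k\le k\rho^k(\tau-1)R$. Since $\rho\ge a\ge2/3$ and $c_0\ge\max\{1,c_2\}$,

$$\|v^k\|\le\mathcal E_k^{1/2}+\delta_{k-1}\le\tfrac32k\rho^k(\tau-1)R.$$

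The first identity in (8) finishes the proof. □

*Remark 8.* The rate (10) decreases in $\tau$ up to $\tau_*$. Beyond $\tau_*$ it increases, because $\chi(z)$ increases with $\theta$ for $z<1$. For $\kappa\ge3$ we have $1+3\mu\le\tau_*<2$, and the best choice is

$$\tau_*=1+\frac2\kappa+O(\kappa^{-2}),\qquad\rho(\tau_*,\kappa)=1-\frac1{\sqrt{1+\kappa^2}}.$$

An overestimate of $\kappa$ can be used in its place, since (3) remains true. In contrast, a fixed $\tau$ gives $1-\rho\sim\frac{\tau}{\tau-1}\kappa^{-2}$ as $\kappa\to\infty$. Thus the factor $\tau=5$ of [1] is too large to accelerate ill-conditioned problems.

## 3. Examples and Lower Bounds

The examples in this section are solved analytically.

*Example 9 (the rate is attained).* Fix $\sigma_1,\sigma_2$, and take

$$n=1,\quad f=0,\quad\mathcal X=\mathcal Y=\mathbb R,\quad A_i=\epsilon>0,\quad b_i=0,\quad P_i=1.$$

Then $\mathcal S=\{0\}$. Let $s$ be the least eigenvalue of $K^TKx=sQx$. As $\epsilon$ varies, $s$ takes every positive value, and (3) holds exactly when $s\ge\mu$.

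Start from a corresponding eigenvector $x^0$, with $\lambda^0=0$. For any positive penalties, Lemma 1 gives $x^k=\xi_kx^0$, where

$$(1+s)\xi_{k+1}=(1+\theta_k)\xi_k-\theta_k\xi_{k-1},\qquad\theta_k=\beta_k/\beta_{k+1},\tag{16}$$

with $\xi_0=1$ and $\xi_1=1/(1+s)$.

Now let $s=\mu$ and $\theta_k=\theta$. The initial values amount to $\xi_{-1}=\xi_0=1$. Since $\chi(1)\ne0$, both roots of $\chi$ contribute, and

$$\limsup_{k\to\infty}\|x^k\|^{1/k}=\rho(\tau,\kappa).$$

So $\rho$ is the exact worst-case rate over the class in Theorem 6. For a constant penalty of any size, the roots are $(1\pm i/\kappa)/(1+\mu)$, and the rate is only $(1+\kappa^{-2})^{-1/2}$.

The same family limits what other penalty rules can achieve. Put $\ell=\operatorname{arsinh}(1/\kappa)\sim1/\kappa$, and note that $\rho(\tau_*,\kappa)=e^{-\ell}/\cosh\ell<e^{-\ell}$.

**Theorem 10.** *Fix $\kappa>0$, $k\ge1$ and any prescribed positive penalties. Some instance of Example 9 satisfies (3) and has*

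$$\|x^k\|\ge e^{-2\ell k}\|x^0\|.$$

*If the penalties are nondecreasing and $\kappa$ exceeds an absolute constant, then $2\ell$ can be replaced by $(1+C\kappa^{-1/3})\ell$, with $C$ absolute.*

*Proof.* Put $\omega=(1+s)^{-1/2}$ and $\omega_0=(1+\mu)^{-1/2}=1/\cosh\ell$. By (16), $\xi_k=\omega^k\pi_k(\omega)$, where

$$\pi_0=1,\qquad\pi_1=\omega,\qquad\pi_{j+1}-\omega\pi_j=\theta_j(\omega\pi_j-\pi_{j-1}).$$

The polynomial $\pi_k$ has degree $k$, is even or odd, and satisfies $\pi_k(1)=1$. Define $\eta$ by

$$e^{-\eta k}=\max_{|\omega|\le\omega_0}|\omega^k\pi_k(\omega)|.$$

The maximum is attained at a positive $\omega$, hence by an instance with $s\ge\mu$. Chebyshev's extremal inequality in degree $2k$ gives $e^{\eta k}\le\cosh(2k\ell)$. So $\eta\le2\ell$, which is the first claim.

Now suppose that all $\theta_j\le1$. For $|\omega|<1$, the quantity

$$(\pi_j-\omega\pi_{j-1})^2+(1-\omega^2)\pi_{j-1}^2=(\omega\pi_j-\pi_{j-1})^2+(1-\omega^2)\pi_j^2$$

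is nonincreasing in $j$ and equals $1-\omega^2$ at $j=1$. Hence $|\pi_k(\omega)|\le1$.

The polynomial $z^k\pi_k(\omega_0(z+z^{-1})/2)$ takes the value $e^{-k\ell}$ at $z=e^{-\ell}$. The logarithm of its modulus is subharmonic, so

$$-k\ell\le\int_{-\pi}^{\pi}\log|\pi_k(\omega_0\cos\varphi)|\,\mathcal P(\varphi)\,d\varphi,$$

where $\mathcal P$ is the normalized Poisson kernel at $e^{-\ell}$. The logarithm is nonpositive everywhere. For $|\varphi|\le\ell^{2/3}$ it is at most

$$-k\big[\eta+\log(\omega_0\cos\varphi)\big]\le-k(\eta-C\ell^{4/3}).$$

Since $\mathcal P(\varphi)\le C\ell/\varphi^2$, this arc has mass at least $1-C\ell^{1/3}$. Therefore either $\eta\le C\ell^{4/3}$, or $(\eta-C\ell^{4/3})(1-C\ell^{1/3})\le\ell$. For large $\kappa$, both alternatives give the second claim. □

*Example 11 (inconsistent constraints on curved sets).* Theorem 6 fails if both consistency and polyhedrality are dropped. Let $\mathcal X=\mathcal Y$ be the unit disc, and take

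$$f=0,\quad\sigma_i=\sigma>1,\quad P_i=1,\quad A_i=(0,1),\quad b_i=-1-\epsilon,\quad\epsilon>0.$$

Then $\mathcal S=\{(\bar x,\bar x)\}$ with $\bar x=(0,-1)$. On the disc, $|x_i-\bar x|^2\le2(A_ix_i+1)$. Hence (3) holds with $\mu=\epsilon/(\sigma+1)$.

Start with $\lambda^0=0$ and $x_1^0=x_2^0$, with nonzero first coordinate. The two blocks remain equal. By Lemma 1, $x_1^k$ is the Euclidean projection onto the disc of

$$x_1^{k-1}-\Big(0,\ \frac{y_1^k}{(\sigma+1)\beta_k}\Big).$$

By Theorem 2, this point tends to $(0,-1-\mu/\alpha)$. So the ratio of successive first coordinates tends to $(1+\mu/\alpha)^{-1}$. For $\tau\ge\tau_*$ this ratio exceeds $\rho$, because

$$\frac1\rho=1+\frac{\mu\rho}{\rho-\theta}>1+\frac\mu\alpha.$$

Theorem 4 still applies to this example.

*Example 12 (what the limit is).* In [1, Example 9], $\mathcal X=\mathcal Y=\mathbb R^n$, the matrices $A_1,A_2$ are independent square Gaussian matrices, and $b_1,b_2$ are random. Almost surely both matrices are invertible and $A_1^{-1}b_1\ne A_2^{-1}b_2$, so the problem is infeasible. By Theorems 2 and 4, scheme (2) with any $\tau>1$ converges linearly to the unique minimizer of $|r(x)|^2$. This limit does not depend on the objective at all.

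The limit can also be nonoptimal for a feasible problem. Take $f(x)=x^2/2$ on $\mathbb R$, with no constraints, $\sigma_i=\sigma$, $\lambda^0=0$ and $x_1^0=x_2^0=1$. Both blocks converge to

$$\prod_{k\ge1}\Big(1+\frac1{(\sigma+1)\beta_k}\Big)^{-1}>0,$$

whereas the minimizer is zero.

## 4. Conclusion

Multiplying the penalty of P-ADMM by $\tau$ at each step introduces momentum $1/\tau$ and makes the influence of the objective decay geometrically. The resulting method solves the least-squares problem for the constraints whenever that problem has a solution. Under the error bound, for consistent or polyhedral constraints with $\kappa\ge3$ and $\tau\ge1+3\kappa^{-2}$, its exact worst-case rate is (10). The choice $\tau\approx1+2/\kappa$ reduces the dependence on $\kappa$ from quadratic to linear, and it is asymptotically optimal among prescribed nondecreasing penalty rules.

We have not determined the exact rate for $\tau<1+3\kappa^{-2}$, for $\kappa<3$, or for inconsistent constraints on general convex sets. Theorem 4 gives a linear rate in each of these cases.
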